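\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prob}[lemma]{Problem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\M}{{\mathcal M}}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\bM}{{\mathbb M}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\begin{document}
\title[Positivity mixing time and complete entropy decay]{Positivity mixing time and the failure of complete entropy decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

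\begin{abstract}
Gao, Junge, LaRacuente and Li derived complete modified log-Sobolev inequalities from mixing in the completely positive order. We show that on free group factors the ordinary positive order does not suffice. There is a semigroup of Fourier multipliers whose symbol is within a factor $1+\eps$ of the word length and whose positivity mixing time is at most $4$, but whose complete entropy contraction coefficient equals one at all times. For ergodic trace-symmetric semigroups, positivity becomes sufficient once the eigenvalue counting function is exponentially bounded, and we prove that no superexponential bound has this effect. We also show that the Gaussian concentration which follows from entropy decay does not extend to spectral projections in a non-tracial state. There Chebyshev's inequality has the optimal order, already on matrix algebras.
\end{abstract}
\maketitle

\tableofcontents

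\section{Introduction}
A uniform bound on the heat kernel is one of the standard routes to a logarithmic Sobolev inequality \cite{DSC}. For a quantum system one wants more: relative entropy should decay at a fixed rate even when the system is correlated with an idle reference of arbitrary size. This is the complete modified log-Sobolev inequality (CMLSI) of \cite{GJL}. Gao, Junge, LaRacuente and Li \cite{GJLL} found a heat kernel criterion for it and established the implications
\begin{equation}\label{eq:diagram}
\boxed{\text{mixing in CP order}}\Longrightarrow\boxed{\text{CMLSI}}\Longrightarrow\boxed{\text{Gaussian concentration}}
\end{equation}
Each end of this chain is phrased in a specifically noncommutative way. The hypothesis asks for complete positivity where the classical one asks for positivity. The conclusion controls an observable on some large projection, where the classical one controls its distribution. In this work we construct examples showing that neither end can be restored to its classical form.

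\subsection{Positivity in place of complete positivity}
Let $\M$ be a von Neumann algebra with a normal faithful tracial state $\tau$. Let $T_t=e^{-tL}$ be a quantum Markov semigroup on $\M$ which is symmetric with respect to $\tau$ and ergodic, so that it converges to $E(x)=\tau(x)1$. Write $D(\rho\|\sigma)=\tau(\rho\ln\rho-\rho\ln\sigma)$. The entropy contraction coefficients are
\[
\eta_k(T_t)=\sup_\rho\frac{D\big((T_t\ten\id_k)\rho\,\|\,(E\ten\id_k)\rho\big)}{D\big(\rho\,\|\,(E\ten\id_k)\rho\big)},\qquad \eta_c(T_t)=\sup_k\eta_k(T_t)\le1,
\]
where $\rho$ runs over the bounded densities in $\M\ten\bM_k$ with nonzero denominator. The MLSI constant $\al_1(L\ten\id_k)$ is the largest $\al$ such that $\eta_k(T_t)\le e^{-2\al t}$ for all $t$, and the CMLSI constant is $\al_c=\inf_k\al_1(L\ten\id_k)$. Consider the mixing times
\begin{align*}
t_{(k)}&=\inf\{t>0\ |\ T_t-0.9E\text{ and }1.1E-T_t\text{ are $k$-positive}\},\\
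t_{cb}&=\inf\{t>0\ |\ T_t-0.9E\text{ and }1.1E-T_t\text{ are completely positive}\}.
\end{align*}
We call $t_+=t_{(1)}$ the {\bf positivity mixing time}, and $t_{cb}$ is the {\bf CB return time}. Theorems 1.1 and 6.1 of \cite{GJLL} give
\begin{equation}\label{eq:GJLL}
\al_c\ge\frac1{2t_{cb}},\qquad \al_1(L\ten\id_k)\ge\frac1{2t_{(k)}}.
\end{equation}
When $\M$ is commutative, $t_+=t_{cb}$, so that scalar kernel bounds imply CMLSI. This is how H\"ormander systems are treated in \cite{GJLL}, where the difference between the two orders is also discussed (Section 6). One would like the same conclusion for noncommutative algebras, since ordinary ultracontractivity is often much easier to verify than its completely bounded form. Our main theorem rules this out.

Recall that a conditionally negative function $\psi$ on a discrete group $G$ defines a symmetric quantum Markov semigroup $T_t(U_g)=e^{-t\psi(g)}U_g$ on the group von Neumann algebra, where $U_g$ is the left regular representation. We write $|g|$ for the word length in a free group.

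\begin{theorem}\label{thm:main}
For every $0<\eps\le1$ there are $c_\eps>0$ and a conditionally negative function $\psi$ on $\bF_\infty$ with
\[
|g|\le\psi(g)\le(1+\eps)|g|,\qquad g\in\bF_\infty,
\]
whose semigroup has the following properties.
\begin{enumerate}
\item[i)] $t_+\le4$, and every tensor power $T_t^{\ten m}$ has MLSI constant at least $1/8$.
\item[ii)] $\eta_c(T_t)=1$ for every $t\ge0$. In particular $\al_c=0$.
\item[iii)] For $k\ge2$, both $t_{(k)}$ and $\al_1(L\ten\id_k)^{-1}$ lie between $c_\eps\ln k$ and $10+2\ln k$.
\end{enumerate}
\end{theorem}

By ii), complete entropy decay fails even if one allows a prefactor or a waiting time. By i), CMLSI is not necessary for a uniform MLSI on all tensor powers. The theorem also shows that CMLSI is unstable under comparison of Dirichlet forms. Indeed, the word length itself satisfies CMLSI with a constant independent of the number of generators \cite{BGJ2,WZ}, and the two Dirichlet forms agree up to a factor $1+\eps$ at every matrix level.

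We mention the closest earlier work. Brannan, Gao and Junge \cite{BGJ1} found that $\al_c<\al_1$ for the qubit depolarizing semigroup, where the ratio is at most two. Liu, Wan and Wu \cite{LWW} constructed KMS-symmetric semigroups on matrices which satisfy MLSI but not CMLSI. By \cite{GR}, such finite-dimensional examples cannot be trace-symmetric or GNS-symmetric. Hayden, Leung, Shor and Winter \cite{HLSW} showed that a single channel can be close to $E$ in the positive order without destroying all correlations with a reference. In the positive direction, the finite-dimensional criteria of Gao and Guo \cite{GG} and of Gao and Wang \cite{GW2} relax the assumptions of \cite{GJLL}, but their complete versions retain a completely bounded hypothesis.

\subsection{The role of the spectrum}
It is natural to ask what has to be added to positivity. Let $N(\la)$ be the dimension of the spectral subspace of $L$ in $L_2(\M)$ for the interval $[0,\la]$. The next theorem locates the threshold at exponential growth.

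\begin{theorem}\label{thm:spectrum}
Consider ergodic trace-symmetric quantum Markov semigroups.
\begin{enumerate}
\item[i)] If $N(\la)\le e^{C\la}$ for all $\la\ge0$, then $t_{cb}\le t_++3C$, and hence $\al_c\ge(2t_++6C)^{-1}$.
\item[ii)] Let $h:[0,\infty)\to[0,\infty)$ satisfy $h(\la)/\la\to\infty$ as $\la\to\infty$. Then there is a semigroup of Fourier multipliers on $\bF_\infty$ with $t_+\le4$ and $N(\la)\le e^{h(\la)}$ for all $\la\ge0$, such that $\eta_c(T_t)=1$ for every $t\ge0$.
\end{enumerate}
\end{theorem}

Part i) is a short consequence of \eqref{eq:GJLL}. Part ii) says that, among criteria which combine positivity mixing with a growth rate for the spectrum, the one coming from \cite{GJLL} is optimal.

The failure does not require infinitely many generators. On $\bF_2$, a lower bound $\psi(g)\ge c|g|$ makes $t_{cb}$ finite and so implies CMLSI. A slightly weaker bound does not.

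\begin{theorem}\label{thm:two}
Let $\kappa(1)\ge\kappa(2)\ge\cdots>0$ satisfy $\sum_m\kappa(m)/m<\infty$. There are $C<\infty$ and a conditionally negative function $\psi$ on $\bF_2$ with
\[
\kappa(|g|)\,|g|\le\psi(g)\le C|g|,\qquad g\ne e,
\]
such that $t_+<\infty$ and $\eta_c(T_t)=1$ for every $t\ge0$.
\end{theorem}

For instance, one can have $\psi(g)\ge|g|/\ln^2(2+|g|)$.

\subsection{Concentration inequalities}
We turn to the right end of \eqref{eq:diagram}. Let $T_t=e^{-tL}$ be ergodic and GNS-symmetric with respect to a faithful state $\phi$. For $x=x^*$ put
\[
\|x\|_{\Lip}^2=\tfrac12\|L(x)x+xL(x)-L(x^2)\|.
\]
Under MLSI, \cite[Theorem 1.8]{GJLL} provides for each $t>0$ a projection $q$ such that $\|q(x-\phi(x))q\|\le t$ and $\phi(1-q)$ has Gaussian decay in $t/\|x\|_{\Lip}$. As remarked there, $q$ need not be a spectral projection of $x$. The bounds of Rouz\'e and Datta \cite{RD} do concern spectral projections, but they use the Lipschitz norm of a modular twist of $x$; see also \cite{DPR}. With the untwisted norm, the Poincar\'e and Chebyshev inequalities give
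\begin{equation}\label{eq:cheb}
\phi\big(1_{\{|x-\phi(x)|>t\}}\big)\le\frac{\|x\|_{\Lip}^2}{\al_1t^2}.
\end{equation}
We show that CMLSI does not improve the order of this bound.

\begin{theorem}\label{thm:tails}
For every integer $t\ge1$ there are a faithful state $\phi$ on $\bM_{t+2}$, an ergodic GNS-$\phi$-symmetric quantum Markov semigroup with $\al_c\ge1/8$, and a self-adjoint $x$ with $\|x\|_{\Lip}\le3$, such that
\[
\phi\big(1_{\{x-\phi(x)>t\}}\big)\ge\frac1{8t^2}.
\]
\end{theorem}

\subsection{Outline of the paper}
Section \ref{sec:mixing} contains the upper bounds on mixing times. In Section \ref{sec:slow} we prove Theorems \ref{thm:main}--\ref{thm:two}. The idea is that the word length comes from a cocycle in which $n$ generators point in $n$ orthogonal directions. Packing them into $O(\ln n)$ dimensions changes the symbol very little, but it limits the information about a generator that the environment can acquire. Section \ref{sec:tails} proves Theorem \ref{thm:tails} and can be read independently. Section \ref{sec:final} lists what remains open.

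\medskip
\noindent{\bf Notations.} The algebra $\bM_k$ has matrix units $e_{ij}$, standard trace $\tr$ and identity map $\id_k$. Until Section \ref{sec:tails}, densities in $\M\ten\bM_k$ refer to the tracial state $\tau\ten\frac1k\tr$. We write $\|\Phi\|_{p\to q}$ for the norm of a map from $L_p$ to $L_q$, and $\Phi\le_{cp}\Psi$ when $\Psi-\Phi$ is completely positive.

\section{Mixing Times of Ergodic Semigroups}\label{sec:mixing}
\subsection{Positivity and the heat trace}
Let $\Tr$ be the trace of operators on $L_2(\M)$, and set
\[
t_{tr}=\inf\{t>0\ |\ \Tr(T_t-E)\le1/2\}.
\]

\begin{prop}\label{prop:trace}
For an ergodic trace-symmetric quantum Markov semigroup,
\[
\max\{t_+,t_{tr}/2\}\le t_{cb}\le t_++t_{tr}.
\]
\end{prop}

\begin{proof}
Each of the three defining conditions persists at later times. Clearly $t_+\le t_{cb}$. For $t>t_{cb}$, the Choi operator $K\in\M^{op}\overline\ten\M$ of $T_t-E$ satisfies $\|K\|_\infty\le0.1$, by \cite[Section 3.2]{GJLL}. The Hilbert--Schmidt norm of $T_t-E$ equals $\|K\|_2$. Hence $\Tr(T_{2t}-E)\le0.01$, which proves the lower bound.

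For the upper bound take $s>t_+$ and $u>t_{tr}$. Splitting the real and imaginary parts of an element into positive and negative parts gives $\|T_s-E\|_{1\to\infty}\le0.2$. By symmetry, $\|T_{s/2}-E\|_{2\to\infty}^2\le0.2$. Since $T_u$ is trace class, the mean zero part of $L_2(\M)$ has an orthonormal basis of self-adjoint eigenvectors, $Lx_i=\la_ix_i$. They satisfy $\|x_i\|_\infty^2\le0.2e^{s\la_i}$.

For $x=x^*$ and $c=\|x\|_\infty$ we have
\[
c^2\tau(y)1\pm\tau(xy)x=\tfrac12\tau\big((c+x)y\big)(c\pm x)+\tfrac12\tau\big((c-x)y\big)(c\mp x),
\]
and the right side is a completely positive function of $y$. Therefore
\[
\pm(T_{s+u}-E)=\pm\sum_ie^{-(s+u)\la_i}\tau(x_i\,\cdot)\,x_i\ \le_{cp}\ 0.2\sum_ie^{-u\la_i}E\ \le_{cp}\ 0.1E,
\]
where the series converges in norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum} i)]
List the eigenvalues as $0=\la_1<\la_2\le\cdots$. The hypothesis gives $\la_i\ge C^{-1}\ln i$, so $\Tr(T_{3C}-E)\le\sum_{i\ge2}i^{-3}<1/2$. Now apply Proposition \ref{prop:trace} and \eqref{eq:GJLL}.
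\end{proof}

\subsection{Fourier multipliers on free groups}
A function $\psi:G\to[0,\infty)$ is conditionally negative if
\[
\psi(g^{-1}h)=\|b(g)-b(h)\|^2,\qquad g,h\in G,
\]
for some map $b$ into a real Hilbert space. By Schoenberg's theorem $e^{-t\psi}$ is then positive definite, so the multipliers $T_t$ are unital and completely positive. The semigroup is ergodic when $\psi$ vanishes only at $e$.

We use two known inequalities. In a free group, if $x$ is a linear combination of the $U_g$ with $|g|=m$, then by Haagerup \cite{Haa}
\begin{equation}\label{eq:haagerup}
\|x\|_\infty\le(m+1)\|x\|_2.
\end{equation}
In any tracial von Neumann algebra, by Ricard and Xu \cite{RX},
\begin{equation}\label{eq:RX}
\|x\|_4^2\le|\tau(x)|^2+3\|x-\tau(x)1\|_4^2.
\end{equation}

\begin{lemma}\label{lemma:scalar}
Let $\psi$ be conditionally negative on a free group of finite or countable rank, with $\psi(g)\ge\omega(|g|)>0$ for $g\ne e$. Put
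\[
\Theta(s)=\sum_{m\ge1}(m+1)^2e^{-s\omega(m)}.
\]
\begin{enumerate}
\item[i)] If $k\Theta(s)\le0.1$, then $t_{(k)}\le s$.
\item[ii)] If $\Theta(s)\le0.1$, then every tensor power of $T_t$ has MLSI constant at least $1/(2s)$.
\end{enumerate}
In particular, if $\psi(g)\ge|g|$, then $t_{(k)}\le4+\ln k$ and {\rm ii)} holds with $s=4$.
\end{lemma}

\begin{proof}
Decomposing by word length and using \eqref{eq:haagerup} and Cauchy--Schwarz, we get $\|T_{s/2}-E\|_{2\to\infty}^2\le\Theta(s)$. By symmetry, $\|T_s-E\|_{1\to\infty}\le\Theta(s)$.

i) Let $X=(X_{ij})\in\M\ten\bM_k$ be positive. We must show that
\[
\pm((T_s-E)\ten\id_k)X\le0.1(E\ten\id_k)X.
\]
After adding a small multiple of $1$ and conjugating by a scalar matrix, we may assume that $(E\ten\id_k)X=1$. Then $\|X_{ij}\|_1\le\tau(X_{ii})^{1/2}\tau(X_{jj})^{1/2}=1$. The left side is thus a self-adjoint $k\times k$ matrix with entries of norm at most $\Theta(s)$, and its norm is at most $k\Theta(s)$.

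ii) By \eqref{eq:RX}, $\|T_{s/2}\|_{2\to4}\le1$. For finitely many $x_g$ in any tracial algebra, expanding the fourth power and applying H\"older's inequality to each term gives
\[
\Big\|\sum_gU_g\ten x_g\Big\|_4\le\Big\|\sum_g\|x_g\|_4\,U_g\Big\|_4.
\]
Hence, if $\|\Psi\|_{2\to4}\le1$,
\[
\Big\|(T_{s/2}\ten\Psi)\sum_gU_g\ten x_g\Big\|_4\le\Big\|T_{s/2}\sum_g\|\Psi x_g\|_4\,U_g\Big\|_4\le\Big(\sum_g\|x_g\|_2^2\Big)^{1/2}.
\]
By induction, every tensor power $P_t$ of $T_t$ satisfies $\|P_{s/2}\|_{2\to4}\le1$.

The passage to entropy is standard; compare \cite[Proposition 2.2]{GW1}. Stein interpolation gives $\|P_t\|_{2\to p}\le1$ for $0\le t\le s/2$ and $2/p=1-t/s$. Dualizing and interpolating with $\|P_t\|_{1\to1}=1$, we obtain
\[
\|P_t\rho\|_{(1-\theta/2)^{-1}}\le\|\rho\|_{(1-\theta/p)^{-1}},\qquad 0\le\theta\le1.
\]
For a bounded density $\rho$, the derivative at $\theta=0$ reads $D(P_t\rho\|1)\le(1-t/s)D(\rho\|1)$. Iteration gives decay at rate $e^{-t/s}$.

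Finally, for $\omega(m)=m$ we have $\Theta(4)\le\sum_{m\ge1}(4e^{-4})^m<0.1$, and $\Theta(4+\ln k)\le\Theta(4)/k$.
\end{proof}

\section{Slow Decay of Complete Entropy}\label{sec:slow}
\subsection{A test state}
For a subset $S=\{g_1,\dots,g_n\}$ of a group, with $n\ge2$ distinct elements, define
\[
\rho_S=\sum_{i,l=1}^nU_{g_i^{-1}g_l}\ten e_{il}.
\]
This matrix is familiar from the transference between Fourier and Schur multipliers \cite{BF}. We bound the entropy it loses by representing a Gaussian kernel with coherent states, a device also used in quantum fingerprinting \cite{AL}. For $\beta>0$ put
\[
z(\beta)=-\ln(1-e^{-\beta}).
\]

\begin{lemma}[Entropy loss lemma]\label{lemma:loss}
The element $\rho_S$ is a density with $(E\ten\id_n)\rho_S=1$ and $D(\rho_S\|1)=\ln n$. Let $\psi$ be conditionally negative, and suppose that for $g,h\in S$,
\[
\psi(g^{-1}h)=\sum_j|v_j(g)-v_j(h)|^2,\qquad v_j(g)\in\bR^{r_j},\quad|v_j(g)|^2\le m_j,
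\]
where the sum is finite or countable. Then for all $t\ge0$ and all $\beta_j>0$,
\[
D\big((T_t\ten\id_n)\rho_S\,\|\,1\big)\ge\ln n-\sum_j\big(2t\beta_jm_j+r_jz(\beta_j)\big).
\]
\end{lemma}

\begin{proof}
Let $W$ be the unitary $\sum_iU_{g_i}\ten e_{ii}$, and let $K_t$ be the scalar matrix with entries $e^{-t\psi(g_i^{-1}g_l)}$. Then $(T_t\ten\id_n)\rho_S=W^*(1\ten K_t)W$, and so
\[
D\big((T_t\ten\id_n)\rho_S\,\|\,1\big)=\tfrac1n\tr(K_t\ln K_t)=\ln n-H(K_t/n),
\]
where $H(\sigma)=-\tr(\sigma\ln\sigma)$. The matrix $K_0/n$ is a projection of rank one, and $\tau(U_{g_i^{-1}g_l})=\delta_{il}$. This proves the first assertion.

It remains to bound $H(K_t/n)$. By continuity of $H$ on $n\times n$ matrices, we may assume that there are finitely many indices $j$. Let $r=\sum_jr_j$ and $y_i=\sqrt{2t}\,(v_j(g_i))_j\in\bR^r$. Define unit vectors $\xi_i\in\ell_2(\bZ_{\ge0}^r)$ by
\[
\xi_i(p)=e^{-|y_i|^2/2}\prod_{a=1}^r\frac{y_{i,a}^{\,p_a}}{\sqrt{p_a!}}.
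\]
Then $\langle\xi_i,\xi_l\rangle=e^{-|y_i-y_l|^2/2}=(K_t)_{il}$. Hence $K_t/n$ has the same nonzero eigenvalues as $\frac1n\sum_i|\xi_i\rangle\langle\xi_i|$. The entropy of this state is at most the Shannon entropy of its diagonal $P(p)=\frac1n\sum_i\xi_i(p)^2$.

The law $P$ is a mixture of product Poisson laws. Under it, the sum of the coordinates in the $j$th block has mean at most $2tm_j$. Let $Q$ be the product law under which each coordinate in the $j$th block takes the value $k$ with probability $(1-e^{-\beta_j})e^{-\beta_jk}$. Gibbs' inequality gives
\[
H(K_t/n)\le-\sum_pP(p)\ln Q(p)\le\sum_j\big(2t\beta_jm_j+r_jz(\beta_j)\big).\qedhere
\]
\end{proof}

\subsection{Compressing the word length}
We first check that nearly orthogonal directions are enough to reproduce a weighted word length on the whole group.

\begin{lemma}\label{lemma:cocycle}
Let $G$ be the free group on a set $\mathcal A$, and let $(v_a)_{a\in\mathcal A}$ be vectors in a real Hilbert space $\mathcal H$ with $|\langle v_a,v_{a'}\rangle|\le\delta|v_a||v_{a'}|$ for $a\ne a'$. There is a conditionally negative $\psi$ on $G$ such that $\psi(a^{-1}a')=|v_a-v_{a'}|^2$ for $a,a'\in\mathcal A$, and
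\[
(1-\delta)\sum_{i=1}^m|v_{a_i}|^2\le\psi(g)\le(1+\delta)\sum_{i=1}^m|v_{a_i}|^2
\]
for every reduced word $g=a_1^{\pm1}\cdots a_m^{\pm1}$.
\end{lemma}

\begin{proof}
In the Cayley tree, give the edge from $x$ to $xa$, where $a\in\mathcal A$, the vector $\mathbf 1_x\ten v_a\in\ell_2(G)\ten\mathcal H$. Give the reversed edge the negative of this vector. Let $b(g)$ be the sum of the vectors along the geodesic from $e$ to $g$, and put $\psi(g)=\|b(g)\|^2$. The difference $b(h)-b(g)$ is the sum along the geodesic from $g$ to $h$, which is a left translate of $b(g^{-1}h)$. So $\psi$ is conditionally negative, and $\psi(a^{-1}a')=\|b(a)-b(a')\|^2=|v_a-v_{a'}|^2$.

Two edges of a geodesic have their vectors at the same vertex only when they form a subword $a^{-1}a'$, and then $a\ne a'$. All other pairs of edges give orthogonal vectors. Each letter belongs to at most one such subword. The cross term of that subword has modulus $2|\langle v_a,v_{a'}\rangle|\le\delta(|v_a|^2+|v_{a'}|^2)$.
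\end{proof}

\begin{prop}\label{prop:blocks}
Let $0<\eps\le1$ and $A=45\eps^{-2}$. Divide the generators of $\bF_\infty$ into finite blocks $S_j$ of sizes $n_j\ge2$. Give each generator in $S_j$ and its inverse a weight $w_j\ge1$, and let $\ell(g)$ be the total weight of the reduced word $g$. Then there is a conditionally negative $\psi$ with $\ell\le\psi\le(1+\eps)\ell$ such that, for all $j$, $t\ge0$ and $\beta>0$,
\begin{equation}\label{eq:key}
\eta_{n_j}(T_t)\ge\frac{D\big((T_t\ten\id_{n_j})\rho_{S_j}\,\|\,1\big)}{\ln n_j}\ge1-Az(\beta)-\frac{3\beta tw_j}{\ln n_j}.
\end{equation}
\end{prop}

\begin{proof}
Let $\delta=\eps/3$ and $r_j=\lceil4\delta^{-2}\ln n_j\rceil\le A\ln n_j$. Choose $n_j$ independent uniform points of $\{\pm r_j^{-1/2}\}^{r_j}$. By Hoeffding's inequality, the inner product of a given pair exceeds $\delta$ in modulus with probability at most $2e^{-r_j\delta^2/2}\le2n_j^{-2}$. There are fewer than $n_j^2/2$ pairs, so for some choice this happens to no pair.

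Rescale these unit vectors to have squared length $w_j/(1-\delta)\le\frac32w_j$, and assign them to the generators in $S_j$. Place different blocks in orthogonal subspaces. Lemma \ref{lemma:cocycle} gives $\psi$ with
\[
\ell\le\psi\le\frac{1+\delta}{1-\delta}\,\ell\le(1+\eps)\ell.
\]
Lemma \ref{lemma:loss}, applied to $S_j$ with a single summand, gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:blocks} with one block of each size $k\ge2$ and all weights equal to one. Part i) follows from Lemma \ref{lemma:scalar}. For ii), let first $k\to\infty$ and then $\beta\to\infty$ in \eqref{eq:key}.

The upper bounds in iii) follow from Lemma \ref{lemma:scalar} and \eqref{eq:GJLL}. For the lower bounds, fix $\beta$ with $Az(\beta)=1/4$ and put $c_\eps=1/(12\beta)$. Let $S$ be the block of size $k$. By \eqref{eq:key},
\[
D\big((T_t\ten\id_k)\rho_S\,\|\,1\big)\ge\tfrac12\ln k\qquad\text{for }t\le c_\eps\ln k.
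\]
This forces $2\al_1(L\ten\id_k)\,c_\eps\ln k\le\ln2$. On the other hand, for $t>t_{(k)}$ we have $(T_t\ten\id_k)\rho_S\le1.1$, so the relative entropy is at most $\ln1.1<\frac12\ln k$. Hence $t_{(k)}\ge c_\eps\ln k$.
\end{proof}

\begin{rem}
Restrict this $\psi$ to the subgroup $\bF_n$ generated by the block of size $n$. There $N(\la)\le(2n+1)^\la$, so $t_{cb}\le4+3\ln(2n+1)$. The test state of the block belongs to this subgroup, so $\al_c^{-1}\ge c_\eps\ln n$. Thus the bound $\al_c\ge1/(2t_{cb})$ has the correct order along a family in which $t_{cb}\to\infty$ and $t_+\le4$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:spectrum} ii)]
Choose integers $1\le w_1<w_2<\cdots$ such that $h(\la)\ge(j+4)\la$ for $\la\ge w_j$. Apply Proposition \ref{prop:blocks} with $\eps=1$ and $n_j=2^{jw_j}$. Since $\psi(g)\ge\ell(g)\ge|g|$, we have $t_+\le4$. Since $w_j/\ln n_j\to0$, inequality \eqref{eq:key} gives $\eta_c(T_t)=1$.

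It remains to count eigenvalues. We have $N(\la)\le\#\{g:\ell(g)\le\la\}$, and this number is one for $\la<w_1$. If $w_j\le\la<w_{j+1}$, all the words being counted lie in the subgroup $G_j$ generated by the first $j$ blocks. For $q=2^{-j-3}$,
\[
\sum_{g\in G_j}q^{\ell(g)}\le\sum_{m\ge0}\Big(2\sum_{i\le j}2^{(i-j-3)w_i}\Big)^m\le\sum_{m\ge0}2^{-m}=2.
\]
Therefore $N(\la)\le2q^{-\la}\le e^{(j+4)\la}\le e^{h(\la)}$.
\end{proof}

\subsection{Two generators}
On $\bF_2$ the test set has to consist of long words, and we need a different compression. We count modulo two the edges that a word traverses in a finite covering graph. This is the wall structure of $\bZ_2$-homology covers used by Arzhantseva, Guentner and \v Spakula \cite{AGS}. A graph of girth $R$ would have exponentially many vertices, which is too many for Lemma \ref{lemma:loss}. Averaging over the starting vertex allows polynomial size.

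\begin{lemma}\label{lemma:cover}
For every integer $R\ge1$ there are a function $\psi_R$ on $\bF_2$ and a map $b_R:\bF_2\to\bR^r$, where $r=12800R^6$, such that $b_R(e)=0$ and $\psi_R(g^{-1}h)=|b_R(g)-b_R(h)|^2$. Moreover $\psi_R(g)\le|g|$ for all $g$, and $\psi_R(g)\ge|g|/2$ for $|g|\le R$.
\end{lemma}

\begin{proof}
Let $\bF_2$ act on the right on a finite set $V$. The Schreier graph has one edge from $x$ to $xa$ for each $x\in V$ and each of the two generators $a$. Let $c(x,g)\in\{0,1\}^{2|V|}$ indicate the edges traversed an odd number of times by the path which starts at $x$ and reads $g$. Then
\[
c(x,g)+c(x,h)\equiv c(xg,g^{-1}h)\pmod2.
\]
Put $b_R(g)=|V|^{-1/2}(c(x,g))_{x\in V}\in\bR^{2|V|^2}$ and $\psi_R(g)=|b_R(g)|^2$. Since $x\mapsto xg$ is a bijection, $|b_R(g)-b_R(h)|^2=\psi_R(g^{-1}h)$. Clearly $\psi_R(g)\le|g|$. For the lower bound it suffices to find an action with $|V|=80R^3$ in which every reduced word of length at most $R$ traces a self-avoiding path from at least half of the vertices.

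First let the two generators act by independent uniform permutations of $5R^2$ points. Fix a reduced word of length at most $R$ and a starting point $x_0$, and reveal its path $x_0,x_1,\dots$ step by step. Suppose that $x_0,\dots,x_{i-1}$ are distinct. As the word is reduced, the next edge has not yet been revealed. So $x_i$ is uniform on a set of at least $5R^2-i+1\ge4R^2$ points. The path therefore fails to be self-avoiding with probability at most $\sum_{i\le R}i/(4R^2)\le1/4$. In other words, the proportion of good starting points has mean at least $3/4$.

Now let $V$ be the disjoint union of $16R$ independent copies of this random action. By Hoeffding's inequality, for a fixed word the proportion of good starting points in $V$ is below $1/2$ with probability at most $e^{-2R}$. There are fewer than $2\cdot3^R<e^{2R}$ words to consider, so a suitable action exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
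Replacing $\kappa(m)$ by $\kappa(m)+m^{-1/2}$, we may assume that $m\kappa(m)\ge\sqrt m$. For $j\ge1$ put $\theta_j=2(\kappa(2^{j-1})-\kappa(2^j))\ge0$. By Cauchy condensation,
\[
\sum_{j\ge1}j\theta_j=2\sum_{j\ge0}\kappa(2^j)<\infty.
\]
Define $\psi=\sum_j\theta_j\psi_{2^j}$. This function is conditionally negative, and $\psi(g)\le2\kappa(1)|g|$. If $2^{j-1}\le|g|<2^j$, then
\[
\psi(g)\ge\frac{|g|}2\sum_{i\ge j}\theta_i=\kappa(2^{j-1})|g|\ge\kappa(|g|)|g|.
\]
Lemma \ref{lemma:scalar} with $\omega(m)=\sqrt m$ shows that $t_+<\infty$.

Let $S$ be the set of the $2^p$ positive words of length $p$. Lemma \ref{lemma:loss} applies with
\[
v_j=\theta_j^{1/2}b_{2^j},\qquad m_j=\theta_jp,\qquad r_j=12800\cdot64^j.
\]
Fix $\beta>0$ and $J\ge1$. Take $\beta_j=\beta$ for $j\le J$ and $\beta_j=5j$ for $j>J$. Since $z(5j)\le2e^{-5j}$ and $64<e^5$, the sum $\sum_jr_jz(\beta_j)$ is finite, and it does not depend on $p$. Dividing by $\ln|S|=p\ln2$ and letting $p\to\infty$, we obtain
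\[
\eta_c(T_t)\ge1-\frac{2t}{\ln2}\Big(\beta\sum_{j\le J}\theta_j+5\sum_{j>J}j\theta_j\Big).
\]
Now let $\beta\to0$ and $J\to\infty$.
\end{proof}

\section{Spectral Tails for a Birth-Death Process}\label{sec:tails}
\subsection{A triangle inequality}
In this section we use the standard trace. For positive definite matrices of arbitrary trace we put
\[
D(A\|B)=\tr(A\ln A-A\ln B-A+B)\ge0.
\]

\begin{lemma}\label{lemma:triangle}
If $A,B,C$ are positive definite and $B\le KC$ with $K\ge1$, then
\[
D(A\|C)\le2D(A\|B)+2K\,D(B\|C).
\]
\end{lemma}

\begin{proof}
Let $\gamma_C(X)=\int_0^\infty\tr\big(X(C+s)^{-1}X(C+s)^{-1}\big)ds$ be the BKM metric, and let $F=\exp(2\ln B-\ln C)$. Lieb's triple matrix inequality \cite{Lieb} gives $\tr F\le\gamma_C(B)$. Hence
\begin{align*}
D(A\|C)-2D(A\|B)&=\tr F-2\tr B+\tr C-D(A\|F)\\
&\le\gamma_C(B)-2\tr B+\tr C=\gamma_C(B-C).
\end{align*}
We finish as in \cite[Lemmas 2.1 and 2.2]{GR}. The function $C\mapsto\gamma_C(X)$ is decreasing and homogeneous of degree $-1$, and $C+s(B-C)\le KC$ for $0\le s\le1$. So
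\[
D(B\|C)=\int_0^1(1-s)\gamma_{C+s(B-C)}(B-C)\,ds\ge\frac1{2K}\gamma_C(B-C).\qedhere
\]
\end{proof}

\subsection{The example}
We use a birth-death process of the kind considered in \cite[Section 5.3]{GJLL}, with a stationary law that decreases doubly exponentially. Let $n=t+1$, and set
\[
p_0=1,\qquad p_k=8^{-k}p_{k-1}^2\quad(1\le k\le n),\qquad Z=\sum_{k=0}^np_k\le\frac87.
\]
Let $\phi$ be the state on $\bM_{n+1}$ with density $\mu=Z^{-1}\sum_kp_ke_{kk}$. For a matrix $W$ write $L_W(x)=\frac12(W^*Wx+xW^*W)-W^*xW$. Define
\[
L=L_0+L_1,\qquad L_0=\sum_{k=1}^n\Big(L_{e_{k-1,k}}+\frac{p_k}{p_{k-1}}L_{e_{k,k-1}}\Big),\qquad L_1=\sum_{k=0}^nL_{e_{kk}}.
\]
Then $L_1=\id-\Delta$, where $\Delta$ is the projection onto the diagonal. On the diagonal, $L$ generates an irreducible birth-death chain which is reversible for $\mu$. Each off-diagonal matrix unit is an eigenvector of $L$ with a positive eigenvalue. So the semigroup is ergodic and GNS-$\phi$-symmetric. In this setting $\al_c$ is defined as before, by the decay of $D(\rho\|\mu\ten\sigma)$ under the predual semigroup, where $\sigma$ is the marginal of $\rho$ on the reference system.

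\begin{proof}[Proof of Theorem \ref{thm:tails}]
\emph{Step 1: matrix-valued functions.} Let $f_0,\dots,f_n$ be positive definite matrices of the same size. Put
\[
\sigma_m=\frac{\sum_{k\le m}p_kf_k}{\sum_{k\le m}p_k},\qquad H_m=\sum_{k\le m}p_kD(f_k\|\sigma_m)=\min_{\sigma>0}\sum_{k\le m}p_kD(f_k\|\sigma).
\]
We have $f_{m-1}\le(Z/p_{m-1})\sigma_{m-1}$ and $D(f_{m-1}\|\sigma_{m-1})\le H_{m-1}/p_{m-1}$. Lemma \ref{lemma:triangle} gives
\[
H_m\le H_{m-1}+p_mD(f_m\|\sigma_{m-1})\le(1+2Z8^{-m})H_{m-1}+2p_mD(f_m\|f_{m-1}).
\]
Since $H_0=0$ and $\prod_m(1+2Z8^{-m})\le e^{16/49}<2$, it follows that
\begin{equation}\label{eq:classical}
H_n\le4\sum_{m=1}^np_mD(f_m\|f_{m-1}).
\end{equation}

\emph{Step 2: CMLSI.} Let $\rho$ be a faithful state on $\bM_{n+1}\ten\bM_d$ with second marginal $\sigma$. All maps act on the first factor. The entropy production is $I=I_0+I_1$, where
\[
I_i(\rho)=\tr\big(L_{i*}(\rho)(\ln\rho-\ln\mu\ten1)\big).
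\]
The term $1\ten\ln\sigma$ does not contribute, because the second marginal is conserved. A direct computation gives $I_1(\rho)=D(\rho\|\Delta\rho)+D(\Delta\rho\|\rho)$. The function $I_0$ is convex by Spohn's theorem \cite{Spohn}, and it is invariant under conjugation by diagonal unitaries of the first factor. Averaging over these unitaries gives $I_0(\rho)\ge I_0(\Delta\rho)$.

Write $\Delta\rho=Z^{-1}\sum_kp_ke_{kk}\ten f_k$. Then $D(\Delta\rho\|\mu\ten\sigma)=H_n/Z$, and
\[
I_0(\Delta\rho)=Z^{-1}\sum_{m=1}^np_m\big(D(f_m\|f_{m-1})+D(f_{m-1}\|f_m)\big).
\]
By the chain rule and \eqref{eq:classical},
\[
D(\rho\|\mu\ten\sigma)=D(\rho\|\Delta\rho)+D(\Delta\rho\|\mu\ten\sigma)\le I_1(\rho)+4I_0(\rho)\le4I(\rho).
\]
Gr\"onwall's lemma now gives $\al_c\ge1/8$.

\emph{Step 3: the observable.} Let $x=x_0+y$, where $x_0=\sum_kke_{kk}$ and $y=e_{0n}+e_{n0}$. Absorb the rates into the jump operators, so that $L=\sum_WL_W$. Then
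\[
2\|x\|_{\Lip}^2=\Big\|\sum_W[W,x]^*[W,x]\Big\|.
\]
Since $p_k/p_{k-1}\le1/8$, we have $\sum_WW^*W\le9/4$ and $\sum_W[W,x_0]^*[W,x_0]\le9/8$. As $\|y\|=1$, the column with entries $[W,y]$ has norm at most $3$. Thus $\|x\|_{\Lip}\le(\sqrt{9/8}+3)/\sqrt2<3$.

On the span of the basis vectors $0$ and $n$, the operator $x$ acts by $\left(\begin{smallmatrix}0&1\\1&n\end{smallmatrix}\right)$. Its larger eigenvalue $\theta$ satisfies $n<\theta\le n+1/n$ and $\theta^2=n\theta+1\le n^2+2$, and the eigenvector is $(1,\theta)$. Also $\phi(x)\le\sum_kk8^{-k}<1$, so that $\theta-\phi(x)>t$. Therefore
\[
\phi\big(1_{\{x-\phi(x)>t\}}\big)\ge\frac1{Z(1+\theta^2)}\ge\frac7{8(t^2+2t+4)}\ge\frac1{8t^2}.\qedhere
\]
\end{proof}

\section{Final Discussion}\label{sec:final}
{\noindent\bf 1. Amenability and matrix algebras.} For Fourier multipliers on an amenable group one has $t_+=t_{cb}$, so the examples of Section \ref{sec:slow} have no analogue there. To see this, let $t>t_+$ and apply $T_t\le1.1E$ to $|F|^{-1}\sum_{g,h\in F}U_{g^{-1}h}$. Evaluate in the trivial representation and let $F$ run through F\o lner sets. This gives $\sum_{g\ne e}e^{-t\psi(g)}\le0.1$, and both completely positive inequalities follow by diagonal dominance. For general semigroups on matrix algebras our results leave the question open.

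\begin{prob}
Is there an absolute constant $c>0$ such that $\al_c\ge c/t_+$ for every ergodic trace-symmetric quantum Markov semigroup on a matrix algebra?
\end{prob}

Our examples also do not decide whether $\al_c=\al_1$ for classical semigroups, which is asked in \cite[Section 6]{GJLL}.

\medskip
{\noindent\bf 2. The threshold on two generators.} Theorem \ref{thm:spectrum} gives a sharp spectral threshold on $\bF_\infty$. On $\bF_2$ a logarithmic gap remains between Theorem \ref{thm:two} and the linear growth that suffices for \eqref{eq:GJLL}. It comes from the polynomial dimension in Lemma \ref{lemma:cover}.

\begin{prob}
Does Theorem \ref{thm:two} hold for every sequence $\kappa$ decreasing to zero?
\end{prob}

\end{document}
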